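\documentclass[runningheads,a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage{url}

\newtheorem{defn}{Definition}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{fact}[defn]{Fact}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Min}{\mathit{Min}}

\begin{document}

\title{Representing Preorders on Finitely Many Valuations without Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Representing Preorders without Priorities}
\institute{}
\maketitle

\begin{abstract}
Priority graphs are prioritised belief bases that serve as syntactic
counterparts of the models of Dynamic Preference Logic. Souza and Moreira
proved that, over a finite set of propositional letters, every preorder on a
set of valuations is induced by a priority graph. Their proof passes to the
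clusters of the preorder and copies the order of the clusters into the graph.
This work gives a shorter proof that uses neither clusters nor priorities: one
formula for each principal down-set is enough. The device is the classical one
by which Lewis turned orderings into premise sets. In the same finite setting,
we derive Souza and Moreira's characterisation of relevant graph
transformations and determine which dynamic operators such transformations
induce. For grounded graphs without priorities and inputs consistent with the
grounding, we also give exact conditions for the postulates \textsc{Faith} and
\textsc{CB}.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Theories of Belief Change describe an agent's epistemic state in two ways: by
an ordering of possible worlds, or by a base of formulas. Postulates are most
easily stated for the former, while the latter is what an agent can store and
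edit. Representation theorems allow one to move between the two.

In Dynamic Preference Logic \cite{girard}, the orderings are preference models
and the bases are priority graphs, or P-graphs. These have been studied by
Andr\'eka et al.~\cite{andreka}, Liu~\cite{liu} and van Benthem et
al.~\cite{bgl}. Souza et al.~\cite{smv} expressed postulates of Iterated
Belief Change through transformations of P-graphs, and found that some
postulates resist this treatment.

Souza and Moreira~\cite{sm} then restricted attention to models whose worlds
are valuations of a finite set of letters. Their representation theorem
\cite[Theorem~7]{sm} states that each such model is induced by a P-graph. It
strengthens a result of Liu on frames, and it underlies their study of graph
transformations. The proof forms the clusters of equally preferred worlds,
describes each cluster by a formula, and orders the formulas as the clusters
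are ordered.

In this work, we prove that theorem, under the same hypotheses, with an
\emph{empty} priority order. We take, for each world $u$, a formula saying
``at least as preferred as $u$''. The verification then consists of one use of
transitivity and one use of reflexivity.

The idea behind this choice is not ours. Representing an order by its
principal down-sets is standard in order theory \cite{birkhoff}, and it is how
Lewis~\cite{lewis} passes from ordering semantics to the premise semantics of
Kratzer~\cite{kratzer}. For P-graphs, the closest work is that of van Benthem
and Grossi~\cite{bg}, who prove three formats of graphs equivalent and define
a normal form. We make no claim to be the first to notice that priorities can
be eliminated, and we do not shorten Lewis' argument itself. What we simplify
is the cluster proof, the only proof written for Souza and Moreira's theorem
that we know of, together with the arguments that rest on it. No result from
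the literature is assumed in our proofs.

The remainder has four parts. Section~\ref{sec:ibr} fixes the notation and
recalls two postulates. Section~\ref{sec:pref} proves the representation
theorem. Section~\ref{sec:iter} applies it to graph transformations, and
Section~\ref{sec:final} discusses what is lost by giving up priorities.
Numbered references to \cite{sm} follow its arXiv version.

\section{Orderings and Iterated Belief Change}
\label{sec:ibr}

Unless stated otherwise, $P$ is a finite set of propositional letters. We
write $\mathcal{L}_0$ for the propositional language over $P$, including
$\top$ and $\bot$. A valuation is identified with the set of letters it makes
true, and $\sem{\varphi}\subseteq 2^P$ is the set of valuations satisfying
$\varphi$. Each $X\subseteq 2^P$ equals $\sem{\chi_X}$, where
\[
\chi_X=\bigvee_{x\in X}\Big(\bigwedge_{p\in x}p\;\wedge
\bigwedge_{p\in P\setminus x}\neg p\Big).
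\]
An empty disjunction is $\bot$ and an empty conjunction is $\top$.

Since Grove's~\cite{grove} semantics for AGM revision \cite{agm}, it has been
usual to view revision as acting on a preorder $\leq$, that is, a reflexive
and transitive relation, on a set of worlds $W\subseteq 2^P$. Lower worlds are
preferred. We write $w<w'$ if $w\leq w'$ and $w'\not\leq w$, and $\Min_\leq X$
for the set of $w\in W\cap X$ such that no $x\in W\cap X$ has $x<w$.

Suppose that revising by $\varphi$ turns $\leq$ into the preorder $\leq'$ on
$W$. The following postulates are associated with Boutilier's Natural Revision
\cite{boutilier,dp}:
\begin{itemize}
\item[] (\textsc{Faith}) $\Min_{\leq'}W=\Min_\leq\sem{\varphi}$.
\item[] (\textsc{CB}) The relations $\leq$ and $\leq'$ agree on
$W\setminus\Min_\leq\sem{\varphi}$.
\end{itemize}
A nonempty finite preorder always has minimal elements, so we require
\textsc{Faith} only when $\varphi$ is true somewhere in $W$.

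\section{Preference Models and Their Representation}
\label{sec:pref}

Our models are the conditionally-grounded ones of \cite{sm}. We omit the
valuation function, since it is determined by the worlds.

\begin{defn}\label{def:model}
A preference model is a pair $M=\langle W,\leq\rangle$, where
$W\subseteq 2^P$ and $\leq$ is a preorder on $W$. For $X\subseteq W$, we
denote by $M|_X$ its restriction to $X$.
\end{defn}

\subsection{Dispensing with priorities}

In a priority graph, a world may make up for losing on one formula by winning
on a more important one.

\begin{defn}\label{def:graph}\cite{liu,sm}
A P-graph is a pair $G=\langle\Phi,\prec\rangle$, where
$\Phi\subseteq\mathcal{L}_0$ is a finite set of nodes and $\prec$ is a strict
partial order on $\Phi$. We put $w\leq_G w'$ iff for every $\varphi\in\Phi$,
\begin{equation}\label{eq:order}
(w'\vDash\varphi\Rightarrow w\vDash\varphi)\quad\mbox{or}\quad
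\exists\psi\in\Phi:\ \psi\prec\varphi,\ w\vDash\psi\mbox{ and }
w'\nvDash\psi.
\end{equation}
The graph $G$ induces $\langle W,\leq\rangle$ if $\leq$ and $\leq_G$ agree on
$W$.
\end{defn}

Call $G$ \emph{flat} if $\prec$ is empty. The second alternative in
\eqref{eq:order} then never occurs, so $w\leq_G w'$ just says that every node
true at $w'$ is true at $w$. This is all we need for the main theorem.

\begin{theo}\label{teo:main}
Let $P$ be finite. Every preference model $M=\langle W,\leq\rangle$ is induced
by a P-graph. The graph can be taken flat, with at most $|W|$ nodes.
\end{theo}
\begin{proof}
For $u\in W$, let $\delta_u=\chi_{\{x\in W\,\mid\,x\leq u\}}$, and let $G$ be
the flat graph with nodes $\Phi_M=\{\delta_u\mid u\in W\}$. For $w,w'\in W$,
\[
w\leq_G w'\quad\mbox{iff}\quad
\forall u\in W:\ w'\leq u\Rightarrow w\leq u.
\]
If $w\leq w'$, the right-hand side holds by transitivity. If the right-hand
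side holds, then $u=w'$ gives $w\leq w'$ by reflexivity. \qed
\end{proof}

Notice that three steps of the cluster proof have disappeared. There is no
quotient to form. There is no relation on formulas that must be shown to be a
strict partial order. Finally, there is no need to check that the
lexicographic rule \eqref{eq:order} recovers $\leq$ from that relation. Ties
and incomparabilities between worlds need no separate treatment.

The same argument works whenever any representation exists. To see this, let
$P$ be arbitrary for the moment, and apply Definition~\ref{def:graph} to any
preordered Kripke model, in which distinct worlds may satisfy the same letters.

\begin{prop}\label{prop:general}
A preordered Kripke model with set of worlds $W$ is induced by a P-graph iff
there are only finitely many distinct sets $\{x\in W\mid x\leq u\}$, for
$u\in W$, and each is the truth set in $W$ of a propositional formula. In that
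case, it is induced by a flat P-graph.
\end{prop}
\begin{proof}
If the condition holds, choose one formula for each of these sets and repeat
the proof of Theorem~\ref{teo:main}. Conversely, suppose that
$\langle\Phi,\prec\rangle$ induces the model. Partition $W$ according to which
nodes are true. There are finitely many cells, each defined by a conjunction
of nodes and negated nodes. Worlds in one cell are interchangeable in
\eqref{eq:order}, so each set $\{x\in W\mid x\leq u\}$ is a union of cells.
\qed
\end{proof}

Thus, over an infinite $P$, the theorem survives for finite $W\subseteq 2^P$,
because finitely many letters separate the worlds of $W$. It fails, for
instance, for an infinite $W$ ordered by equality. From now on, $P$ is finite
again.

\section{Iterated Belief Change and Graph Transformations}
\label{sec:iter}

We now turn to the uses made of the representation theorem in \cite{sm}. To
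transform graphs freely, we need the well-known fact that every graph yields a
preorder.

\begin{fact}\label{fact:preorder}
For every P-graph $G$, the relation $\leq_G$ is a preorder on $2^P$.
\end{fact}
\begin{proof}
Reflexivity is immediate. Let $x\leq_G y\leq_G z$, and let the node $\varphi$
be true at $z$ and false at $x$. Among the nodes $\psi\preceq\varphi$ on which
$x,y,z$ do not all agree, choose a $\prec$-minimal one. The three worlds agree
on every node $\xi\prec\psi$, so \eqref{eq:order} gives
$z\vDash\psi\Rightarrow y\vDash\psi\Rightarrow x\vDash\psi$. As they do not
all agree on $\psi$, we have $x\vDash\psi$ and $z\nvDash\psi$. Hence
$\psi\neq\varphi$, so $\psi\prec\varphi$, as \eqref{eq:order} requires. \qed
\end{proof}

Write $G[W]$ for the preference model obtained by restricting $\leq_G$ to
$W\subseteq 2^P$. These are exactly the models that $G$ induces, which lets us
state the definitions of \cite{smv,sm} as an equation.

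\begin{defn}
A dynamic operator $\star$ assigns to each preference model $M$ and
$\varphi\in\mathcal{L}_0$ a preference model $\star(M,\varphi)$ with the same
worlds. A graph transformation $\dagger$ assigns to each P-graph $G$ and
$\varphi\in\mathcal{L}_0$ a P-graph $\dagger(G,\varphi)$. It induces $\star$
if, for all $G$, $W$ and $\varphi$,
\begin{equation}\label{eq:induce}
\star(G[W],\varphi)=\dagger(G,\varphi)[W].
\end{equation}
It is relevant if it induces some dynamic operator.
\end{defn}

\subsection{Relevance and restriction}

Following \cite{sm}, write $G_1\equiv_\psi G_2$ if the two graphs induce the
same models among those whose worlds all satisfy $\psi$. This means that
$G_1[W]=G_2[W]$ for all $W\subseteq\sem{\psi}$. By restriction, it is enough
that this hold for $W=\sem{\psi}$. Say that $\dagger$ \emph{preserves}
$\equiv_\psi$ if $G_1\equiv_\psi G_2$ implies
$\dagger(G_1,\varphi)\equiv_\psi\dagger(G_2,\varphi)$ for all
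$G_1,G_2,\varphi$.

The equivalence of the first two statements below is
\cite[Proposition~15]{sm}.

\begin{prop}\label{prop:relevant}
For a graph transformation $\dagger$, the following are equivalent:
\begin{enumerate}
\item $\dagger$ is relevant;
\item $\dagger$ preserves $\equiv_\psi$ for every $\psi\in\mathcal{L}_0$;
\item $\dagger$ preserves $\equiv_\psi$ for every $\psi$ satisfied by exactly
two valuations.
\end{enumerate}
When they hold, the induced operator is unique.
\end{prop}
\begin{proof}
Every $W\subseteq 2^P$ is some $\sem{\psi}$. So statement~2 says that the
right-hand side of \eqref{eq:induce} depends only on the model $G[W]$ and on
$\varphi$. This is precisely the condition for \eqref{eq:induce} to define a
function $\star$ on models of the form $G[W]$, and by Theorem~\ref{teo:main}
these are all the models. This proves uniqueness and the equivalence of 1
and~2. Statements 2 and~3 are equivalent because two preorders on $W$ are
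equal iff they agree on each two-element subset of $W$. \qed
\end{proof}

We can also tell which operators arise in this way. The condition is a form of
independence of irrelevant alternatives. Related conditions are used by
Andr\'eka et al.~\cite{andreka} for combining preferences and by Chandler and
Booth~\cite{cb} for iterated revision.

\begin{prop}\label{prop:restrict}
A dynamic operator $\star$ is induced by a graph transformation iff
$\star(M|_X,\varphi)=\star(M,\varphi)|_X$ for every model $M$, every set $X$
of its worlds and every $\varphi\in\mathcal{L}_0$.
\end{prop}
\begin{proof}
Suppose that $\dagger$ induces $\star$, and write $M=G[W]$ by
Theorem~\ref{teo:main}. By \eqref{eq:induce}, both sides equal
$\dagger(G,\varphi)[X]$. Conversely, use Theorem~\ref{teo:main} to choose a
graph $\dagger(G,\varphi)$ inducing $\star(G[2^P],\varphi)$. Then
$\dagger(G,\varphi)[W]=\star(G[2^P],\varphi)|_W=\star(G[W],\varphi)$. \qed
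\end{proof}

This explains the negative result of Souza et al.~\cite{smv}: if $|P|\geq 2$,
no operator induced by a graph transformation satisfies both \textsc{Faith}
and \textsc{CB}. Take three worlds $a<b<c$ and revise by $\chi_{\{b,c\}}$. By
\textsc{CB}, the world $a$ stays strictly below $c$. If we first restrict to
$\{a,c\}$, however, \textsc{Faith} puts $c$ strictly below $a$.

\subsection{Grounded graphs and the two postulates}

Souza and Moreira avoid this obstacle by recording the set of worlds in the
graph.

\begin{defn}\cite{sm}
A grounded P-graph $G=\langle\gamma,\Phi,\prec\rangle$ consists of a
consistent $\gamma\in\mathcal{L}_0$ and a P-graph $\langle\Phi,\prec\rangle$.
Its model is $M_G=\langle\Phi,\prec\rangle[\sem{\gamma}]$. A grounded
transformation $\dagger$ assigns to $G$ and $\varphi\in\mathcal{L}_0$ a
grounded P-graph with the same $\gamma$. It induces $\star$ if
$M_{\dagger(G,\varphi)}=\star(M_G,\varphi)$ for all $G$ and $\varphi$.
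\end{defn}

\begin{prop}\label{prop:grounded}
Every nonempty preference model is the model of a flat grounded P-graph. Every
dynamic operator is induced by a grounded transformation whose outputs are
flat.
\end{prop}
\begin{proof}
By Theorem~\ref{teo:main}, $M=\langle W,\leq\rangle$ is the model of
$\langle\chi_W,\Phi_M,\emptyset\rangle$. Given $\star$, put
$\dagger(G,\varphi)=\langle\gamma,\Phi_{\star(M_G,\varphi)},\emptyset\rangle$.
\qed
\end{proof}

It remains to express the postulates in terms of nodes. Here we replace the
statements of \cite{sm} rather than reprove them, because two of them do not
hold as printed. Proposition~21 there describes the minimal worlds by a
disjunction over maximal chains of nodes. For
$\langle\top,\{p,q\},\emptyset\rangle$ and input $\top$, it gives $p\vee q$,
whereas the minimal worlds are those of $p\wedge q$. Proposition~23 there
states a necessary and sufficient condition for \textsc{CB}. For
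$\langle\top,\{\top\},\emptyset\rangle$ and input $\top$, that condition
forces all worlds to remain tied. Yet \textsc{CB} demands nothing in this
case, since all worlds are minimal, and by Proposition~\ref{prop:grounded} any
outcome can be realised.

By Proposition~\ref{prop:grounded}, we lose no models by working with flat
graphs. For these, minimal worlds are described by maximal consistent subsets,
as in premise semantics \cite{kratzer,lewis}. Given
$G=\langle\gamma,\Phi,\emptyset\rangle$, define
\[
m_G(\varphi)=\gamma\wedge\varphi\wedge\bigvee_{S}\bigwedge S,
\]
where $S$ ranges over the maximal subsets of $\Phi$ consistent with
$\gamma\wedge\varphi$. A \emph{positive combination} of nodes is a formula
built from them with $\wedge$, $\vee$, $\top$ and $\bot$.

\begin{prop}\label{prop:postulates}
Let $G=\langle\gamma,\Phi,\emptyset\rangle$ and
$H=\langle\gamma,\Psi,\emptyset\rangle$ be flat grounded P-graphs, let
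$\varphi$ be consistent with $\gamma$, and put $m=m_G(\varphi)$. Regard $M_H$
as the result of revising $M_G$ by $\varphi$. Then:
\begin{enumerate}
\item $\sem{m}$ is the set of minimal $\varphi$-worlds of $M_G$;
\item \textsc{Faith} holds iff $m_H(\top)$ is equivalent to $m$;
\item \textsc{CB} holds iff, under the assumption $\gamma\wedge\neg m$, every
node of either graph is equivalent to a positive combination of nodes of the
other;
\item both postulates hold if $\Psi=\{m\}\cup\{m\vee\xi\mid\xi\in\Phi\}$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $t(w)$ be the set of nodes of $G$ true at $w$, so that $w\leq_G w'$ iff
$t(w)\supseteq t(w')$. The subsets of $\Phi$ consistent with
$\gamma\wedge\varphi$ are those contained in $t(u)$ for some
$u\vDash\gamma\wedge\varphi$. Hence a world $w\vDash\gamma\wedge\varphi$ is
minimal iff $t(w)$ is one of the maximal sets $S$. By maximality, $t(w)=S$ iff
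$w\vDash\bigwedge S$. This proves~1. Applying 1 also to $H$ and $\top$
gives~2.

For 3, let $X=\sem{\gamma\wedge\neg m}$. As $H$ is flat, $\leq_G$ is contained
in $\leq_H$ on $X$ iff each node of $H$ defines a subset of $X$ that is
downward closed under $\leq_G$. Each positive combination of nodes of $G$
defines such a subset. Conversely, such a subset $D$ is defined in $X$ by
$\bigvee_{u\in D}\bigwedge t(u)$. Exchanging $G$ and $H$, with the same $X$,
deals with the opposite inclusion.

For 4, the set $\sem{m}$ is nonempty by 1. Its worlds satisfy all nodes of
$H$, while every other world falsifies the node $m$. So they are exactly the
minimal worlds of $M_H$, which is \textsc{Faith}. On $X$, the node $m$ is
false and $m\vee\xi$ is equivalent to $\xi$, which gives \textsc{CB}. \qed
\end{proof}

The graph in item~4 is again flat, so the rule can be iterated.

\section{Final Considerations}
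\label{sec:final}

Over a finite set of letters, the representation theorem of Souza and Moreira
follows directly from the fact that a preorder is determined by its principal
down-sets. With the theorem in hand, their characterisation of relevance is
the statement that equation \eqref{eq:induce} is a well-posed definition. We
have not considered their modal axioms for \textsc{CB}, which play no part in
these results.

Priorities add no expressive power, but they can add succinctness. For
$P=\{p_1,\dots,p_n\}$, the chain $p_1\prec\dots\prec p_n$ orders the $2^n$
valuations linearly. In a flat graph inducing this order, the sets of nodes
true at successive worlds strictly decrease, so there are at least $2^n-1$
nodes. Thus, for flat graphs, the worst-case bound of
Theorem~\ref{teo:main} is optimal up to one node, and flattening can be
exponentially costly. It would be interesting to know which belief change
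operators can be iterated on graphs with priorities while keeping the graphs
small.

\end{document}
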